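# Gaussian Process Behaviour in Wide Neural Networks of Unbounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide neural networks are often studied through their Gaussian process limit, yet the theorem of Matthews et al. (2018) that justifies this keeps the number of layers fixed. In this paper we determine when that restriction can be dropped. For every nonlinearity with a linear envelope, and positive bias variance, the limit persists at all depths subexponential in the width if and only if a scalar variance map is stable. For the nonlinearities in common use, a second necessary and sufficient condition decides whether the depth may be completely arbitrary. When it may, and the variance map contracts strictly at its fixed point, the error against smooth test functions has the optimal order 1/width, with a constant independent of the depth. This holds even on the edge of chaos. At fixed depth, we identify the largest class of nonlinearities for which the original theorem is true.

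## 1 Introduction

A distribution on the parameters of a network induces a distribution on functions, which describes both initialisation and Bayesian priors. Neal (1996) showed that it becomes Gaussian as a single hidden layer grows. Matthews et al. (2018, Theorem 4) proved the same for any fixed number of hidden layers growing at arbitrary rates, assuming a continuous nonlinearity with a linear envelope.

Each finite layer adds an error, so a long enough network might be expected to leave the Gaussian regime. We show that for a broad and explicit class of networks this never happens.

### 1.1 Our contributions

Write $D$ for the depth and $H$ for the smallest hidden width. Our main result (Theorem 5) gives necessary and sufficient conditions for the Gaussian process limit when $D$ grows with $H$. Part (A) treats $\log D=o(H)$ and needs only the linear envelope. Part (B) allows any $D$.

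The two conditions differ. Networks with tanh units satisfy both for all positive weight and bias variances. Chaotic networks with hard tanh units satisfy only the first, and break down at depth $e^{CH}$.

We then prove an error bound $C/H$ that is uniform in depth in the ordered, critical and chaotic phases (Theorem 7). It permits singular covariance matrices and nonlinearities with kinks. Finally, Theorem 1 contains the original theorem and replaces its assumption on the nonlinearity by the weakest possible one.

### 1.2 Related work

At fixed depth, Lee et al. (2018) obtained the limit by widening one layer at a time. Novak et al. (2019) and Yang (2019) allowed faster growing nonlinearities, and Hanin (2023) allowed non-Gaussian weights. For one input, Long and Sedghi (2019) treated locally bounded nonlinearities of growth $\exp(o(u^2))$ and gave counterexamples outside that class. Our Theorem 1 is a modest completion of this line of work. Its proof uses the covariance Markov chain, as in Novak et al., and a form of Yang's rank stability. The rate $1/H$ at fixed depth is due to Favaro et al. (2025), Trevisan (2023) and Celli and Peccati (2025). Their metrics are stronger than ours, but their constants depend on the depth.

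The closest result for growing depth is that of Celli (2026), who reaches $D=O((\log H)^{1/3})$ for Lipschitz nonlinearities and general weights. She obtains longer ranges in special cases. These include depth-uniform bounds of order $H^{-1/2}$ for one input, for the step function and for bounded Lipschitz nonlinearities with restricted variances. Hayou and Yang (2023) and Hayou (2023) show that the width and depth limits commute in scaled residual networks. Theorem 5 answers the corresponding question without skip connections.

Corrections governed by $D/H$ are studied by Hanin and Nica (2020), Li et al. (2022) and Hanin (2024). These concern critically tuned networks without biases, nonlinearities that change with the width, or rescaled quantities, so they do not conflict with our results.

Several of our tools are borrowed. The variance map and the three phases come from Poole et al. (2016) and Schoenholz et al. (2017). The power series for the correlation map comes from Daniely et al. (2016), and its polynomial convergence at criticality was studied by Hayou et al. (2019). We view the network as a randomly perturbed dynamical system (Kifer, 1988). We also use a no-return property of interval maps (Coppel, 1955), a logarithmic Lyapunov function as in stochastic persistence (Benaïm and Schreiber, 2019), and the weak error expansion of Talay and Tubaro (1990).

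## 2 The deep wide limit

### 2.1 The result for fixed depth

For an input $x\in\mathbb R^I$, a nonlinearity $\phi$ and hidden widths $H_1,\dots,H_D$, set

$$f^{(1)}_i(x)=\sum_{j=1}^I W^{(1)}_{ij}x_j+\beta^{(1)}_i,\qquad f^{(\mu+1)}_i(x)=\sum_{j=1}^{H_\mu}W^{(\mu+1)}_{ij}\phi\big(f^{(\mu)}_j(x)\big)+\beta_i^{(\mu+1)}.$$

The output $f^{(D+1)}$ has a fixed number of coordinates, and $H=\min_\mu H_\mu$. All parameters are independent centred Gaussians. The biases have variance $C_b$, the first weights have variance $C_0>0$, and $W^{(\mu+1)}_{ij}$ has variance $C_w/H_\mu$ with $C_w>0$.

Given the earlier layers, the units of layer $\mu$ are independent centred Gaussian processes with covariance $\Sigma_\mu$, where

$$\Sigma_1(x,x')=C_b+C_0\,x\cdot x',\qquad \Sigma_{\mu+1}(x,x')=C_b+\frac{C_w}{H_\mu}\sum_{j=1}^{H_\mu}\phi\big(f^{(\mu)}_j(x)\big)\phi\big(f^{(\mu)}_j(x')\big).$$

Thus $(\Sigma_\mu)$ is a Markov chain with $\mathbb E[\Sigma_{\mu+1}\mid\Sigma_\mu]=T\Sigma_\mu$, where

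$$(T\Sigma)(x,x')=C_b+C_w\,\mathbb E_{G\sim\mathcal N(0,\Sigma)}\big[\phi(G(x))\phi(G(x'))\big].$$

The infinite-width kernels are $K_\mu=T^{\mu-1}\Sigma_1$. Let $G^{(D+1)}$ have independent centred Gaussian coordinates with covariance $K_{D+1}$. On a countable input set we use the product topology, so convergence in distribution means convergence of all finite-dimensional marginals. Throughout, $Z$ is standard normal.

**Theorem 1 (Fixed depth).** *Fix $D$, and allow $C_w>0$ and $C_b\ge0$ to vary between layers. Let $\phi$ be Borel, with*

$$\mathbb E\,\phi(\sqrt qZ)^2<\infty\quad\text{for all }q>0.\tag{1}$$

*On any finite input set, as $H\to\infty$, we have $\Sigma_{D+1}\to K_{D+1}$ in probability, and the law of $f^{(D+1)}$ converges to that of $G^{(D+1)}$ in total variation. If (1) fails, then already for $D=1$ there is an input at which the outputs are not tight.*

The proof is in Appendix A.

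### 2.2 The variance map and tame nonlinearities

From now on $C_w$ and $C_b$ are positive and shared between layers. The nonlinearity is Borel, is not almost everywhere constant, and has a linear envelope $|\phi(u)|\le C(1+|u|)$. Define

$$v(q)=C_b+C_w\,\mathbb E\,\phi(\sqrt qZ)^2,\qquad \Lambda=\limsup_{q\to\infty}\frac{v(q)}q.$$

For a given $\phi$, at most one value of $C_w$ gives $\Lambda=1$.

**Definition 2 (Stable variance map).** The map $v$ is *stable* if there is $q_*>0$ such that $v(q)>q$ for $q<q_*$ and $v(q)<q$ for $q>q_*$.

Suppose that $v$ is stable. Let $h_k(q)$ be the coefficients of $z\mapsto\phi(\sqrt qz)$ in the orthonormal Hermite basis. By Mehler's formula, when both variances equal $q_*$ the map $T$ sends a correlation $c$ to

$$P(c)=\frac1{q_*}\Big(C_b+C_w\sum_{k\ge0}h_k(q_*)^2c^k\Big).$$

This is a probability generating function with $P(0)>0$. Put $\chi=P'(1-)\in(0,\infty]$. For Lipschitz $\phi$ we have $\chi=C_w\mathbb E\,\phi'(\sqrt{q_*}Z)^2$. The cases $\chi<1$, $\chi=1$ and $\chi>1$ are the *ordered phase*, the *edge of chaos* and the *chaotic phase*.

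Let $c_*$ be the smallest fixed point of $P$ in $[0,1]$. By convexity, $c_*=1$ exactly when $\chi\le1$, and $P'(c_*)<1$ whenever $\chi\ne1$. Define $K_\infty(x,x)=q_*$ and $K_\infty(x,x')=q_*c_*$ for $x\ne x'$.

**Definition 3 (Tame nonlinearities).** A Lipschitz $\phi$ is *tame* if there are an integer $k\ge1$ and a partition of $\mathbb R$ into nondegenerate intervals, called pieces, such that:

1. at most $k(1+t)^k$ pieces meet $[-t,t]$, for every $t>0$;
2. $\phi$ is monotone on each piece;
3. $\big|\log|\phi'(u)|\big|(1+|u|)^{-k}$ is integrable over the union of the pieces on which $\phi$ is not constant.

A piece on which $\phi$ is constant is *flat*.

The sigmoid, tanh, erf, ELU, SELU, GELU, softplus and sine functions are tame with no flat piece. The ReLU and hard tanh are tame and have flat pieces.

### 2.3 Convergence for unbounded depth

**Definition 4 (Growth sequences).** A *growth sequence* is a sequence of architectures along which $H\to\infty$ and $D\to\infty$. It is *subexponential* if $\log D=o(H)$. The network *converges* along it if the output converges in distribution on every countable input set.

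**Theorem 5.**

*(A) The network converges along every subexponential growth sequence if and only if $v$ is stable.*

*(B) Let $\phi$ be tame and $\Lambda\ne1$. The network converges along every growth sequence if and only if $v$ is stable and either $\chi\le1$ or $\phi$ has no flat piece.*

*In both cases $K_\mu\to K_\infty$ pointwise, and the limit has independent centred Gaussian coordinates with covariance $K_\infty$.*

The theorem also controls all intermediate depths.

**Corollary 6.** *Under the conditions for convergence in (B), every bounded continuous function $h$ of the outputs on a countable input set satisfies*

$$\lim_{n\to\infty}\ \sup_{D\ge1}\ \sup_{H_1,\dots,H_D\ge n}\big|\mathbb Eh(f^{(D+1)})-\mathbb Eh(G^{(D+1)})\big|=0.$$

Indeed, any sequence of architectures with $H\to\infty$ has a subsequence on which $D$ is constant or tends to infinity. Theorem 1 covers the first case and Theorem 5 the second. Section 5 proves Theorem 5, after we have looked at examples and rates.

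## 3 Specific nonlinearities under recursion

Suppose that $(\phi(u)^2+\phi(-u)^2)/u^2$ is nonincreasing for $u>0$. Then $(v(q)-C_b)/q$ is nonincreasing, so $v(q)/q$ decreases strictly from $\infty$ to $\Lambda$. Hence $v$ is stable exactly when $\Lambda<1$, and in that case $v'(q_*)\le1-C_b/q_*<1$. This applies to every row of the following table, which records when the network converges.

| Nonlinearity | All subexponential sequences | All sequences |
|---|---|---|
| tanh, erf, sigmoid | always | always |
| ReLU, ELU, softplus | iff $C_w<2$ | iff $C_w<2$ |
| SELU with slope $\lambda$ on $u>0$ | iff $\lambda^2C_w<2$ | iff $\lambda^2C_w<2$ |
| hard tanh | always | iff $\chi\le1$ |
| sign, step | always | never |

For the ReLU, $\chi=C_w/2$, so its flat piece does no harm. For hard tanh, $\chi=C_w\Pr(\sqrt{q_*}|Z|<1)$ and $q_*\le C_b+C_w$, so $\chi>1$ for large $C_w$. The sign and step functions are not tame. They have $\chi=\infty$, and their last entry follows from part (A) and Lemma 11 below.

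## 4 Measuring convergence uniformly in depth

**Theorem 7 (Optimal rate at all depths).** *Assume the conditions for convergence in Theorem 5(B), and that $v'(q_*)<1$. Fix $r>0$ and consider inputs of norm at most $r$. If $\chi>1$, require distinct inputs to be at distance at least $1/r$. There are $C$ and $H_0$, depending only on $\phi,C_0,C_w,C_b,r$, such that every architecture with $H\ge H_0$ satisfies*

$$\big|\mathbb E\Sigma_{D+1}(x,x')-K_{D+1}(x,x')\big|+\mathbb E\big|\Sigma_{D+1}(x,x')-K_{D+1}(x,x')\big|^2\le\frac CH.\tag{2}$$

*Consequently, if $h$ is a function of finitely many output values with bounded continuous derivatives up to order four, then*

$$\big|\mathbb Eh(f^{(D+1)})-\mathbb Eh(G^{(D+1)})\big|\le\frac CH\Big(\sum_{i,j}\|\partial_{ij}h\|_\infty+\sum_{i,j,k,l}\|\partial_{ijkl}h\|_\infty\Big).\tag{3}$$

The proof is in Appendix C. The order $1/H$ is optimal. For $D=1$, one input and $h=\cos$, the error is

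$$\mathbb Ee^{-\Sigma_2/2}-e^{-K_2/2}\sim\tfrac18e^{-K_2/2}\operatorname{Var}\Sigma_2,$$

and $\operatorname{Var}\Sigma_2$ is a positive multiple of $1/H$. Nor can (3) be strengthened to total variation in general. By Lemma 11, a deep enough ReLU network gives two inputs exactly equal outputs with high probability, whereas by Lemma 9 the corresponding Gaussian pair has a density.

Matthews et al. measured maximum mean discrepancy with an RBF kernel, for ReLU networks with $C_w=0.8$ and $C_b=0.2$, and saw it increase with depth. Functions in the unit ball of that kernel's Hilbert space have uniformly bounded derivatives of each order. Theorem 7 therefore shows that the discrepancy stays below $C/H$ however many layers are added.

## 5 Proof of the main theorem

We begin with a sketch. Since the output is conditionally Gaussian, it suffices to show that $\Sigma_{D+1}\to K_\infty$ in probability for each pair of distinct inputs. The map $T$ attracts suitable compact sets to $K_\infty$, and each layer follows $T$ closely except with exponentially small probability. This settles subexponential depth. At greater depth exceptional layers do occur, and we must show that the chain recovers from them. The main difficulty is in the chaotic phase, where an exceptional layer can bring two inputs very close together.

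Constants $C,c$ never depend on the layer, the depth or the widths. We write $\|\cdot\|_p$ for the $L^p$ norm and $\asymp$ for equality up to such constants.

For two inputs, the chain lives in the set $\mathcal S$ of symmetric $2\times2$ matrices with $\Sigma\succeq C_b\mathbf 1\mathbf 1^\top$. With $(G_1,G_2)\sim\mathcal N(0,\Sigma)$, put

$$a=\Sigma_{11},\qquad b=\Sigma_{22},\qquad d=\operatorname{Var}(G_2-G_1),\qquad w=\min_t\operatorname{Var}(G_2-tG_1)=\frac{\det\Sigma}{a}.$$

The triple $(a,b,d)$ is a system of linear coordinates. Since $\det\Sigma=\det(\Sigma-C_b\mathbf 1\mathbf 1^\top)+C_bd$,

$$C_b\,d/a\le w\le d.\tag{4}$$

Distinct inputs have $d>0$ in the first layer. When $v$ is stable, define

$$R(q)=\max(q/q_*,\,q_*/q)-1,\qquad \mathcal S_M=\{\Sigma\in\mathcal S:R(a),R(b)\le M\}.$$

An *admissible set* is a set $\mathcal S_M$ if $\chi\le1$, and a set $\mathcal S_M\cap\{w\ge\delta\}$ with $\delta>0$ if $\chi>1$. These sets are compact. The next three lemmas are proved in Appendix B.

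**Lemma 8 (Variance map).** *If $v(q)>q$ then $v^j(q)>q$ for all $j\ge1$, and likewise with both inequalities reversed. If $v$ is stable, then $R(v(q))<R(q)$ for $q\ne q_*$.*

**Lemma 9 (Infinite-width dynamics).** *Let $v$ be stable. The map $T$ is continuous on $\mathcal S$ and preserves each $\mathcal S_M$. There is a positive lower semicontinuous function $\kappa$ on $\{b>0,\ 0\le w\le b\}$, with $\kappa(q_*,0)=\chi$, such that*

$$w(T\Sigma)\ge\kappa(b,w)\,w\quad\text{whenever }w>0.\tag{5}$$

*Moreover, $T^j\to K_\infty$ uniformly on each admissible set.*

**Lemma 10 (Confinement).** *Let $v$ be stable and $\Lambda<1$, and let $\Sigma_1$ range over an admissible set. There are $M,\delta>0$ such that the following hold for every $p\ge1$, all $H\ge H_0(p)$ and all $\mu$.*

1. *$\mathbb E|\Sigma_\mu|^p\le C_p$ and $\Pr(\Sigma_\mu\notin\mathcal S_M)\le C_pH^{-p}$.*
2. *If $\chi>1$ and $\phi$ is tame with no flat piece, then $\Pr(w_\mu<\delta)\le C_pH^{-p}$.*

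When $\phi$ is constant on an interval, the two inputs eventually merge.

**Lemma 11 (Merging).** *Let $v$ be stable and $\Lambda<1$, let $\phi$ be constant on a nondegenerate interval, and let all widths equal $H$. There is $C$ such that $\Pr(d_{D+1}>0)\le C/H$ whenever $D\ge e^{CH}$.*

*Proof.* On $\mathcal S_M$, the vector $(G_1,G_2)$ is $\sqrt{C_b}Z\mathbf 1$ plus an independent centred Gaussian of bounded covariance. Both coordinates therefore fall in the interval with probability at least some $p_0>0$. If this happens for all $H$ units of a layer, then $d=0$ from the next layer onwards. By Lemma 10, for $\mu\le D$,

$$\Pr(d_\mu>0)-\Pr(d_{\mu+1}>0)\ge p_0^H\big(\Pr(d_{D+1}>0)-C/H\big).$$

Summing over $\mu$ gives $\Pr(d_{D+1}>0)\le C/H+p_0^{-H}/D$. ∎

**Sufficiency in (A).** Fix a small $\eta>0$. Choose an admissible $\mathcal K$ containing $\Sigma_1$ and all points of $\mathcal S$ within $2\eta$ of $K_\infty$. By Lemma 9 there is $j\ge1$ with $|T^i\Sigma-K_\infty|\le\eta$ for all $i\ge j$ and $\Sigma\in\mathcal K$.

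By uniform continuity there is $\eta'>0$ with the following property. A path in $\mathcal S$ that starts in $\mathcal K$ and has errors $|\Sigma_{\mu+1}-T\Sigma_\mu|\le\eta'$ stays within $\eta$ of the exact orbit for $2j$ steps. Such a path is back in $\mathcal K$ every $j$ steps. It therefore remains in a fixed compact set, and is within $2\eta$ of $K_\infty$ after its first $j$ steps.

On that compact set, the linear envelope makes the products $\phi(G_i)\phi(G_l)$ uniformly subexponential. By Bernstein's inequality, the first error exceeding $\eta'$ occurs at any given layer with probability at most $Ce^{-cH}$. For $D\ge j$ we obtain

$$\Pr(|\Sigma_{D+1}-K_\infty|>2\eta)\le CDe^{-cH},\tag{6}$$

which tends to zero along subexponential sequences.

**Sufficiency in (B).** Stability and $\Lambda\ne1$ give $\Lambda<1$. By Lemma 10, $\Sigma_{D+1-j}$ lies in a fixed admissible set with probability at least $1-C/H$. Enlarge $\mathcal K$ to contain this set, and apply (6) to the last $j$ layers only. The bound becomes $C/H+Cje^{-cH}$, whatever the depth.

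**Necessity in (A).** Consider one input, whose initial variance can be any $q\ge C_b$. Take $D=n$ and widths, all at least $n$, so large that $\Sigma_{n+1}-v^n(q)\to0$ in probability. This is possible by Theorem 1. Convergence of the output forces $v^n(q)$ to have a finite limit $\ell(q)$, which is a fixed point of $v$.

Interleaving two subexponential sequences gives another. The output therefore has limit $\mathcal N(0,\ell(q))$ along all of them. Its characteristic function is $\mathbb Ee^{-t^2\Sigma_{D+1}/2}$, so along all of them

$$\Sigma_{D+1}\to\ell(q)\quad\text{in probability}.\tag{7}$$

If $\phi^2$ is almost everywhere constant, then $v$ is constant and hence stable. Assume otherwise. The function $v(q)-q$ is real analytic on $(0,\infty)$ and positive for $q\le C_b$, so its zeros are isolated and of finite order. Let $q_0$ be a zero, and suppose that $v(q)>q$ immediately to its right. Then $v(q)-q\ge c(q-q_0)^m$ on some interval $[q_0,q_0+\eta]$.

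Choose $\eta'\in(0,\eta)$ so that $v$ maps $[q_0,q_0+\eta']$ into that interval. For large $n$, an orbit starting in $I_n=[q_0+1/n,q_0+\eta']$ enters $(q_0+\eta',q_0+\eta]$ within $n^{m+1}$ steps. By Lemma 8 it stays above $q_0+\eta'$ thereafter.

Now start the network at $q_0$, with $H_1=n$ and $D=n^{m+1}+1$. Take the other widths, all at least $n$, so large that $\Sigma_{D+1}-v^{D-1}(\Sigma_2)\to0$ in probability. This is possible by Theorem 1, applied conditionally on $\Sigma_2$. The sequence is subexponential, and the central limit theorem gives $\Pr(\Sigma_2\in I_n)\to1/2$. This contradicts (7), since $\ell(q_0)=q_0$.

The mirror argument excludes $v(q)<q$ immediately to the left of $q_0$. So $v(q)-q$ changes from positive to negative at each of its zeros. Two consecutive zeros cannot both have this property. There is therefore exactly one zero, and $v$ is stable.

**Necessity in (B).** Stability follows from (A), and then $\Lambda<1$. Suppose that $\chi>1$ and that $\phi$ has a flat piece. Along subexponential sequences, the outputs at two distinct inputs have a Gaussian limit with correlation $c_*<1$. Along the sequences of Lemma 11 they coincide with probability tending to one. Interleaving the two gives a growth sequence without a limit. This completes the proof of Theorem 5. ∎

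## 6 Depth as a way to avoid Gaussian process behaviour

A Gaussian process prior has a fixed kernel, and one may wish to avoid it in order to learn representations. Under the conditions of Theorem 5(B), adding layers cannot move the prior on a fixed data set away from its Gaussian process once the network is wide. The statement concerns outputs on their natural scale. When $\chi\le1$, differences between outputs shrink with depth, and we make no claim about the laws of those differences after rescaling.

## 7 Conclusions

We have replaced the fixed-depth assumption in the Gaussian process limit by conditions that are both necessary and sufficient, and shown that the optimal finite-width rate survives at every depth. Our results for growing depth require Gaussian parameters and $C_b>0$. Beyond subexponential depth, they leave open stable maps with $\Lambda=1$ and general nonlinearities that are not tame.

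## Appendix A. Proof of Theorem 1

We show by induction that, for every $\eta>0$,

$$\Pr\big((1-\eta)K_\mu\preceq\Sigma_\mu\preceq(1+\eta)K_\mu\big)\to1.\tag{8}$$

This is trivial for $\mu=1$. Write $K=K_\mu$, and consider matrices with $K/2\preceq\Sigma\preceq2K$. The laws $\mathcal N(0,\Sigma)$ are all equivalent. Their densities with respect to $\mathcal N(0,2K)$ are continuous in $\Sigma$ and bounded by $2^{\operatorname{rank}K}$. By (1), $\phi(G)\phi(G)^\top$ is uniformly integrable over these laws, and its mean is continuous in $\Sigma$. Truncation and Chebyshev's inequality give a weak law of large numbers that is uniform in $\Sigma$. Hence $\Sigma_{\mu+1}\to K_{\mu+1}$ in probability.

If $\alpha\in\ker K_{\mu+1}$, then $C_b(\alpha\cdot\mathbf 1)^2=0$, and $\alpha\cdot\phi(G)=0$ almost surely under $\mathcal N(0,K)$. By equivalence of the laws, $\ker K_{\mu+1}\subseteq\ker\Sigma_{\mu+1}$ with probability tending to one. Together with convergence in probability, this gives (8) at layer $\mu+1$. Scheffé's lemma on the range of $K_{D+1}$ then gives convergence in total variation.

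For the converse,

$$\sqrt q\;\mathbb E\,\phi(\sqrt qZ)^2=(2\pi)^{-1/2}\int\phi(u)^2e^{-u^2/2q}\,du\tag{9}$$

is nondecreasing in $q$. If (1) fails, the expectation is infinite at $q=\Sigma_1(x,x)$ for large $x$. Then $\Sigma_2(x,x)\to\infty$ in probability, so the outputs are not tight. ∎

## Appendix B. Details of the proof of Theorem 5

We repeatedly use Burkholder's inequality in the form

$$\Big\|\sum_i\xi_i\Big\|_p\le C_p\Big(\sum_i\|\xi_i\|_p^2\Big)^{1/2},\tag{10}$$

valid for martingale differences $\xi_i$ and $p\ge2$. The symbol $\Sigma'$ denotes the result of one random layer, of width $n\ge H$, started from $\Sigma$.

### B.1 The deterministic recursion

*Proof of Lemma 8.* By (9), $\sqrt q\,v(q)$ is strictly increasing. We prove the first claim by induction on $j$, for all $q$ and both signs together.

Let $q_1=v(q)>q$. If $v(q_1)\ge q_1$, then $v^{j+1}(q)=v^j(q_1)\ge q_1>q$. Otherwise $y=v^j(q)=v^{j-1}(q_1)$ lies in $(q,q_1]$ by the induction hypothesis, and

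$$v(y)\ge q_1\sqrt{q/y}\ge\sqrt{qq_1}>q.$$

The case $v(q)<q$ is the same with the inequalities reversed.

If $v$ is stable, the same monotonicity places $v(q)$ strictly between $q$ and $q_*\sqrt{q_*/q}$ for $q\neq q_*$. This gives $R(v(q))<R(q)$. ∎

*Proof of Lemma 9.* For variances in a compact subset of $(0,\infty)$, the Gaussian densities are dominated by a multiple of a single one. Approximating $\phi$ in the corresponding $L^2$ space by bounded continuous functions proves that $T$ is continuous. Lemma 8 shows that $T$ preserves $\mathcal S_M$ and, by compactness, that $v^j\to q_*$ uniformly on $\{R\le M\}$.

Next,

$$w(T\Sigma)=\min_t\big\{C_b(1-t)^2+C_w\mathbb E(\phi(G_2)-t\phi(G_1))^2\big\}\ge C_w\,\mathbb E\operatorname{Var}(\phi(G_2)\mid G_1).$$

Two copies of $G_2$ that are independent given $G_1$ have correlation $1-w/b$. By Mehler's formula, the right side equals $\kappa(b,w)w$, where

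$$\kappa(b,w)=\frac{C_w}b\sum_{k\ge1}h_k(b)^2\sum_{i=0}^{k-1}(1-w/b)^i.$$

This is a sum of nonnegative continuous functions, so it is lower semicontinuous. It is positive because $\phi$ is not almost everywhere constant, and $\kappa(q_*,0)=\chi$. In particular, $\kappa\ge\kappa_0$ on $\mathcal S_M$ for some $\kappa_0\in(0,1]$. If $\chi>1$, there are also $\varepsilon,\eta,\delta_0>0$ with

$$\kappa(b,w)\ge e^{2\eta}\quad\text{whenever }R(b)\le3\varepsilon\text{ and }w\le\delta_0.\tag{11}$$

In that case an orbit from an admissible set satisfies $w_{j+1}\ge\kappa_0w_j$ at every step, and $w_{j+1}\ge\min(w_j,\kappa_0\delta_0)$ after a bounded number of steps. In every phase, therefore, the orbits from an admissible set remain in a larger admissible set $\mathcal K'$.

The iterates $P^m$ converge to $c_*$ uniformly on $[0,1]$ if $\chi\le1$, and on compact subsets of $[0,1)$ if $\chi>1$. This is the extinction theorem for Galton–Watson processes. It extends to negative $c$ through $|P^m(c)-P^m(0)|\le P^m(|c|)-P^m(0)$. On the slice $\mathcal K'\cap\{a=b=q_*\}$ we have $w=q_*(1-c^2)$, so $T^m\to K_\infty$ uniformly there.

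Given a tolerance, choose $m$ for which it is met strictly on the slice. By continuity it is met on a neighbourhood of the slice in $\mathcal K'$. All the orbits lie in that neighbourhood from some common time onwards, which proves uniform convergence. ∎

### B.2 Auxiliary results for one layer

For positive definite $\Sigma$ and symmetric $E$, put $|E|_\Sigma=\|\Sigma^{-1/2}E\Sigma^{-1/2}\|_{\mathrm{op}}$. Write $(E_a,E_b,E_d)$ for the coordinates of $E$. For Lipschitz $\phi$, define

$$F(\Sigma)=d(T\Sigma)=C_w\mathbb E(\phi(G_2)-\phi(G_1))^2,\qquad J(\Sigma)=C_w\mathbb E\,\phi'(G_1)\phi'(G_2).$$

Gaussian integration by parts gives $\partial_dF=J$. The function $J$ is continuous on $\mathcal S$, by the argument used for $T$, and $J(K_\infty)=P'(c_*)$.

**Lemma 12 (Relative estimates).** *Let $\phi$ be Lipschitz and $v$ stable. Uniformly over $\Sigma\in\mathcal S_M$ with $d>0$:*

1. *$w\asymp d\asymp F(\Sigma)$;*
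2. *$|E|_\Sigma\asymp|E_a|+|E_a-E_b|/\sqrt d+|E_d|/d$;*
3. *$|\nabla^iF(\Sigma)[E_1,\dots,E_i]|\le Cd\prod_l|E_l|_\Sigma$ for $i\le3$;*
4. *$\big\||\Sigma'-T\Sigma|_{T\Sigma}\big\|_p\le C_pH^{-1/2}$.*

*Proof.* The Lipschitz property gives $F\le Cd$. The rest of the first claim follows from (4) and (5).

The norm $|E|_\Sigma$ is invariant under changes of basis. The covariance of $(G_1,(G_2-G_1)/\sqrt d)$ has diagonal $(a,1)$ and determinant at least $C_b$, so its eigenvalues are bounded above and below. In this basis $E$ has entries $E_a$, $(E_b-E_a-E_d)/(2\sqrt d)$ and $E_d/d$. This gives the second claim.

For the third, differentiate the Gaussian density. The derivative is the density times a polynomial in $\Sigma^{-1/2}G$ whose coefficients are $O(\prod_l|E_l|_\Sigma)$. Apply Cauchy–Schwarz, using $\|(\phi(G_2)-\phi(G_1))^2\|_2\le Cd$.

Finally, $E=\Sigma'-T\Sigma$ is an average of $n$ independent centred matrices. Their contributions to $E_a$, $E_a-E_b$ and $E_d$ have $L^p$ norms $O(1)$, $O(\sqrt d)$ and $O(d)$. The fourth claim follows from (10) and the first two claims. ∎

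**Lemma 13 (Logarithmic moments).** *Let $\phi$ be tame with no flat piece, and let $k$ be as in Definition 3. For every integer $p\ge1$, every $H\ge p+1$ and every $\Sigma\in\mathcal S$ with $d>0$,*

$$\big\|\log_+\big(w(\Sigma)/w(\Sigma')\big)\big\|_p\le C_p(a+b)^k.$$

*Proof.* Put $S=\log_+\big(\sqrt w/|\phi(G_2)-\phi(G_1)|\big)$ and fix $t>0$. On each piece, monotonicity and a change of variables show that the set

$$\{y:\ |\phi'(y)|>e^{-t},\ |\phi(y)-\phi(G_1)|\le e^{-2t}\sqrt w\}$$

has length at most $2e^{-t}\sqrt w$. The conditional density of $G_2$ given $G_1$ is at most $(2\pi w)^{-1/2}$. Therefore

$$\Pr(S\ge2t)\le\Pr(|G_2|>t)+\Pr(|\phi'(G_2)|\le e^{-t})+k(1+t)^ke^{-t}\le\frac{Cb^k}t.$$

For the middle term we used Markov's inequality, tameness, and the bound $Cb^{k/2}(1+|u|)^{-k}$ on the density of $G_2$. It follows that the minimum of $p+1$ independent copies of $S$ has $L^p$ norm at most $C_pb^k$.

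Form $\lfloor n/(p+1)\rfloor$ disjoint blocks of $p+1$ units, and let $\bar S$ be the average of the block minima. Keeping one unit from each block and using Jensen's inequality gives

$$d(\Sigma')\ge\frac{C_w}{2(p+1)}\,w\,e^{-2\bar S}.$$

By (4), $\log_+(w/w(\Sigma'))\le C_p+2\bar S+\Sigma'_{11}/C_b$. Since $\|\Sigma'_{11}\|_p\le C_pa$, the claim follows. ∎

### B.3 Proof of Lemma 10

Write $\mathbb E_\mu$ for expectation given $\Sigma_1,\dots,\Sigma_\mu$. It suffices to obtain probability bounds of order $H^{-p/2}$ for every integer $p\ge4$. If $\chi>1$, take $\varepsilon,\eta,\delta_0$ from (11). Otherwise take $\varepsilon=1$.

*Step 1: the variances.* Lemma 8, compactness and $\Lambda<1$ give $\theta<1$ such that $R(v(q))\le\theta R(q)$ whenever $q\ge C_b$ and $R(q)\ge\varepsilon$. Hence $R(v(q))\le\theta R(q)+(1-\theta)\varepsilon$ for all $q\ge C_b$.

Put $\rho_\mu=\max(R(a_\mu),R(b_\mu))$. Since $R$ is Lipschitz on $[C_b,\infty)$,

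$$\rho_{\mu+1}\le\theta\rho_\mu+(1-\theta)\varepsilon+\zeta_\mu,\qquad(\mathbb E_\mu\zeta_\mu^p)^{1/p}\le C_pH^{-1/2}(1+\rho_\mu).\tag{12}$$

Here $\zeta_\mu$ is a constant times $|a_{\mu+1}-v(a_\mu)|+|b_{\mu+1}-v(b_\mu)|$, and its moment bound follows from (10). For large $H$ we have $\theta+C_pH^{-1/2}<1$, so $\sup_\mu\|\rho_\mu\|_p\le C_p$. Iterating (12) then gives

$$\big\|(\rho_\mu-\theta^{\mu-1}\rho_1-\varepsilon)_+\big\|_p\le C_pH^{-1/2}.\tag{13}$$

This proves the first claim, with $M=\sup\rho_1+3\varepsilon$.

*Step 2: a recursion for the separation.* Assume the hypotheses of the second claim. By Lemma 13, $w_\mu>0$ almost surely. Put

$$\delta_1=e^{-\eta}\kappa_0\delta_0,\qquad Y_\mu=\log_+(\delta_1/w_\mu),\qquad A_\mu=\{\rho_\mu\le3\varepsilon,\ \Sigma_{\mu+1}\succeq e^{-\eta}T\Sigma_\mu\}.$$

The function $w$ is homogeneous and increasing in the matrix order. On $A_\mu$, (5) and (11) therefore give $w_{\mu+1}\ge\min(e^\eta w_\mu,\delta_1)$. In all cases,

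$$Y_{\mu+1}\le(Y_\mu-\eta)_++B_\mu,\qquad B_\mu=\big(\eta+\log_+(w_\mu/w_{\mu+1})\big)\mathbf 1_{A_\mu^c}.\tag{14}$$

Let $V_\mu=(\rho_\mu-2\varepsilon)_+$ and $U_\mu=V_\mu^k$. We claim that

$$(\mathbb E_\mu B_\mu^p)^{1/p}\le C_p(U_\mu+H^{-1/2}).\tag{15}$$

If $\rho_\mu>3\varepsilon$, then $(a_\mu+b_\mu)^k\le CU_\mu$ and Lemma 13 applies directly. Otherwise $A_\mu^c$ has conditional probability at most $C_pH^{-p}$ by Lemma 12, and we combine Lemma 13 with Cauchy–Schwarz.

By (12), $V_{\mu+1}\le\theta V_\mu+\zeta_\mu$. For large $H$, Minkowski's inequality and convexity give some $\theta_1<1$ with

$$\mathbb E_\mu U_{\mu+1}\le(\theta_1V_\mu+CH^{-1/2})^k\le\theta_1U_\mu+CH^{-1/2}.\tag{16}$$

*Step 3: recovery from exceptional layers.* Choose $\mu_0$ with $\theta^{\mu_0-1}\sup\rho_1\le\varepsilon$. By (13) and (15), $\|U_\mu\|_p+\|B_\mu\|_p\le C_pH^{-1/2}$ for $\mu\ge\mu_0$. By (15) and (16), there is a constant $L$ such that $X_\mu=B_\mu+L(U_{\mu+1}-U_\mu)$ satisfies $\mathbb E_\mu X_\mu\le CH^{-1/2}\le\eta/2$ for large $H$. For $\mu_0\le s<t$ it follows that

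$$\sum_{\mu=s}^{t-1}B_\mu\le\frac{(t-s)\eta}2+LU_s+\sum_{\mu=s}^{t-1}(X_\mu-\mathbb E_\mu X_\mu).$$

By (10), the last two terms have $L^p$ norm at most $C_p\sqrt{(t-s)/H}$. Fix $t$ and take a union bound over $s$. Outside an event of probability at most $C_p\sum_{m\ge1}(mH)^{-p/2}\le C_pH^{-p/2}$, we have

$$\sum_{\mu=s}^{t-1}(B_\mu-\eta)\le0\quad\text{for all }\mu_0\le s<t.$$

Iterating (14) then gives $Y_t\le\max(Y_{\mu_0},\eta)$.

It remains to treat the first $\mu_0$ layers. By Step 1 and Lemma 12, with probability at least $1-C_pH^{-p/2}$ they all satisfy $\Sigma_\mu\in\mathcal S_M$ and $\Sigma_{\mu+1}\succeq\frac12T\Sigma_\mu$. Then $w_\mu\ge(\kappa_0/2)^{\mu_0}w_1$ for $\mu\le\mu_0$. This bounds $Y_{\mu_0}$ and proves the second claim. ∎

## Appendix C. Details of the proof of Theorem 7

We work under the hypotheses of Theorem 7. The symbol $\theta$ now denotes a constant in $(0,1)$, which may be increased when necessary.

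### C.1 Derivatives of the recursion

**Lemma 14 (Derivative bounds).** *Let $\Sigma$ lie in an admissible set and have $d>0$, and let $|E|_\Sigma\le1$. Let $(a_j,b_j,d_j)$ be the coordinates of $T^j\Sigma$. Use dots for the derivatives of the coordinates of $T^j(\Sigma+sE)$ at $s=0$. Then, uniformly,*

$$|T^j\Sigma-K_\infty|\le\frac C{1+j},\qquad|\dot a_j|+|\ddot a_j|+|\dot b_j|+|\ddot b_j|\le C\theta^j,$$

$$|\dot d_j|+|\ddot d_j|\le\begin{cases}C\theta^j,&\chi\ne1,\\ Cd_j,&\chi=1.\end{cases}$$

*Proof.* Lemma 12 controls any bounded number of initial steps, so we may take $j$ large.

*The variances.* Monotonicity of $\sqrt q\,v(q)$ gives $v'(q_*)\ge-1/2$, so $|v'(q_*)|<1$. By the chain rule, $\|v^j-q_*\|_{C^3}\le C\theta^j$ on $\{R\le M\}$. This proves the bounds for $a_j$ and $b_j$. Initially $|a_0-b_0|+|\dot a_0-\dot b_0|\le C\sqrt{d_0}$, by $|\sqrt a-\sqrt b|\le\sqrt d$ and Lemma 12. Hence

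$$|a_j-b_j|+|\dot a_j-\dot b_j|+|\ddot a_j-\ddot b_j|\le C\theta^j\sqrt{d_0}.\tag{17}$$

*Convergence of $d_j$.* Put

$$g(d)=F(q_*,q_*,d)=2q_*\big(1-P(1-d/(2q_*))\big).$$

The point $(q_*,q_*,d)$ lies in $\mathcal S$ when $0\le d\le4(q_*-C_b)$. The limit $d_\infty=2q_*(1-c_*)$ is at most $2(q_*-C_b)$, and $q_*>C_b$. For large $j$, the segment from $(a_j,b_j,d_j)$ to $(q_*,q_*,d_j)$ therefore lies in the convex set $\mathcal S_M$. Lemma 12 gives $d_{j+1}=g(d_j)+O(\theta^j)$.

If $\chi\ne1$, then $g'(d_\infty)=P'(c_*)\in[0,1)$, so convergence is geometric. If $\chi=1$, then $P$ is not affine, because $P(0)>0$. Thus $d_{j+1}\le d_j-cd_j^2+C\theta^j$. Induction gives $d_j\le A/j$ for a large constant $A$, on treating the cases $d_j\le A/(2j)$ and $d_j>A/(2j)$ separately.

*Derivatives when $\chi\ne1$.* Write $J_j=J(T^j\Sigma)$. The chain rule and Lemma 12 give

$$\dot d_{j+1}=J_j\dot d_j+O(\theta^j\sqrt{d_j}),\qquad\ddot d_{j+1}=J_j\ddot d_j+O(\theta^j+\dot d_j^2/d_j).$$

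Hence $z_j=|\dot d_j|/\sqrt{w_j}$ satisfies

$$z_{j+1}\le|J_j|\sqrt{w_j/w_{j+1}}\;z_j+C\theta^j.$$

If $\chi<1$, the coefficient of $z_j$ has upper limit at most $\sqrt\chi$, by (5) and lower semicontinuity. If $\chi>1$, it tends to $P'(c_*)<1$. Both limits are uniform, by Lemma 9, so $z_j$ decays geometrically. Since $J_j\to P'(c_*)<1$, so does $\ddot d_j$.

*Derivatives when $\chi=1$.* Now $\liminf_j\kappa(b_j,w_j)\ge1$ uniformly, so $d_j\ge c\theta^jd_0$. Put $\epsilon_j=\theta^{j/2}$. By (17) and Lemma 12, the three matrices

$$(a_j-q_*,b_j-q_*,0),\qquad(\dot a_j,\dot b_j,0),\qquad(\ddot a_j,\ddot b_j,0)$$

have relative norm $O(\epsilon_j)$ at every point of the segment above. In particular,

$$\partial_d^iF(T^j\Sigma)=g^{(i)}(d_j)+O(\epsilon_jd_j^{1-i}),\qquad i=0,1,2.$$

Set $x_j=\dot d_j/d_j$ and $y_j=\ddot d_j/d_j$. The chain rule becomes

$$x_{j+1}=(1-\alpha_j)x_j+O(\epsilon_j)(1+|x_j|),$$

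$$y_{j+1}=(1-\alpha_j)y_j+\gamma_jx_j^2+O(\epsilon_j)(1+x_j^2+|y_j|),$$

where $\alpha_j=1-d_jg'(d_j)/g(d_j)$ and $\gamma_j=d_j^2g''(d_j)/g(d_j)$.

These coefficients have a probabilistic meaning. Draw a number of individuals with generating function $P$, and keep each independently with probability $u=d_j/(2q_*)$. The number $N$ kept satisfies

$$\Pr(N\ge1)=1-P(1-u),\qquad\Pr(N=1)=uP'(1-u),\qquad\Pr(N=2)=\tfrac12u^2P''(1-u).$$

Therefore

$$\alpha_j=\Pr(N\ge2\mid N\ge1)\in[0,1],\qquad|\gamma_j|=2\Pr(N=2\mid N\ge1)\le2\alpha_j.$$

Since $\sum_j\epsilon_j<\infty$, the first recursion gives $|x_j|\le X$ for a constant $X\ge1$. The second shows that $\max(|y_j|,2X^2)$ grows by a factor of at most $1+C\epsilon_j$ at step $j$. It is therefore bounded. ∎

### C.2 Summing the errors of the layers

Let $\psi$ be a function of symmetric $2\times2$ matrices with $\|\psi\|_{C^2}\le1$. We first prove that

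$$|\mathbb E\psi(\Sigma_t)-\psi(K_t)|\le C/H\quad\text{for all }t.\tag{18}$$

For the distinct inputs allowed in Theorem 7, $\Sigma_1$ lies in one admissible set, by (4). Lemma 10 gives an admissible $\mathcal K$ with $\Pr(\Sigma_s\notin\mathcal K)\le CH^{-2}$ for all $s$.

Take $\Sigma\in\mathcal K$ with $d>0$, and put $E=\Sigma'-T\Sigma$. On the event $|E|_{T\Sigma}\le1/2$, the segment from $T\Sigma$ to $\Sigma'$ lies in a fixed larger admissible set. The relative norms at its points agree with $|\cdot|_{T\Sigma}$ up to a factor of two.

Let $A$ exceed the supremum of $d$ over all orbits from that larger set, and define

$$\Psi_j=\psi\circ T^j,\qquad e_j=\mathbf 1_{\{\chi=1\}}\min(d\circ T^j,A).$$

By Lemma 14, $e_j$ varies by a bounded factor along the segment. Measured in the relative norm, the first two derivatives of $\Psi_j$ are $O(\theta^j+e_j)$ there, and those of $e_j$ are $O(e_j)$.

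Expand both functions about $T\Sigma$. The linear terms have mean zero. On the event above, the remainders are controlled by these derivative bounds and $\mathbb E|E|^2_{T\Sigma}\le C/H$. Off the event, the remainders are at most $C(1+|E|_{T\Sigma})$, and contribute $O(H^{-2})$ by Lemma 12 with $p=4$. Thus

$$|\mathbb E\Psi_j(\Sigma')-\Psi_{j+1}(\Sigma)|\le\frac CH\big(\theta^j+e_{j+1}(\Sigma)\big)+\frac C{H^2},\tag{19}$$

$$\mathbb Ee_j(\Sigma')\le\Big(1+\frac CH\Big)e_{j+1}(\Sigma)+\frac C{H^2}.\tag{20}$$

When $\chi\le1$, these inequalities and the bound on $|T^j\Sigma-K_\infty|$ extend to $d=0$. To see this, apply them in a slightly larger admissible set to $\Sigma$ plus a small multiple of the identity, and use continuity.

Now let $m=\min(t-1,H)$ and $t_0=t-m$. Lemma 14 gives $\mathbb Ee_m(\Sigma_{t_0})\le C/(1+m)$. We apply (20) at most $H$ times, and the event $\Sigma_s\notin\mathcal K$ costs $O(H^{-2})$ each time. Hence

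$$\mathbb Ee_{t-s}(\Sigma_s)\le\frac C{1+m},\qquad t_0\le s\le t.$$

Summing (19) over the same layers gives

$$|\mathbb E\psi(\Sigma_t)-\mathbb E\psi(T^m\Sigma_{t_0})|\le\sum_{j=0}^{m-1}\Big[\frac CH\Big(\theta^j+\frac1{1+m}\Big)+\frac C{H^2}\Big]\le\frac CH.$$

If $t_0=1$, then $T^m\Sigma_{t_0}=K_t$. Otherwise $m=H$, and on the event $\Sigma_{t_0}\in\mathcal K$, Lemma 14 places both $T^m\Sigma_{t_0}$ and $K_t$ within $C/H$ of $K_\infty$. This proves (18).

To obtain (2), apply (18) to functions of bounded $C^2$ norm that agree on $\mathcal K$ with an entry of $\Sigma-K_t$, or with its square. The contribution from outside $\mathcal K$ is $O(1/H)$, by Cauchy–Schwarz and Lemma 10. Diagonal entries are covered by pairing the input with an auxiliary one, enlarging $r$ if necessary.

Finally, let $K$ be the covariance of the Gaussian values on which $h$ depends, and let $K+\Delta$ be the conditional covariance of the corresponding network outputs. By Gaussian interpolation, the function $\tau\mapsto\mathbb E_{\mathcal N(0,K+\tau\Delta)}h$ on $[0,1]$ has first and second derivatives

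$$\frac12\sum_{i,j}\Delta_{ij}\,\mathbb E\,\partial_{ij}h,\qquad\frac14\sum_{i,j,k,l}\Delta_{ij}\Delta_{kl}\,\mathbb E\,\partial_{ijkl}h.$$

Expand at $\tau=0$ with a second order remainder, average over $\Delta$, and apply (2). This gives (3). ∎
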